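# A PHASE RULE FOR OVERDETERMINED SYSTEMS OF PARAMETRIC STRONG QUASI-EQUILIBRIUM PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many solutions a typical system of parametric strong quasi-equilibrium problems has, given that it is solvable at every parameter. We consider finite systems on compact convex sets in Euclidean spaces, with constant cones and continuous convex-valued constraint mappings. The equilibrium functions are continuous, single-valued, cone-convex in the test variable near these sets, and zero on the diagonal. These mappings and functions depend on a parameter in a compact metric space $\Lambda$ and are perturbed uniformly. Put $\kappa=\sum_i(m_i-1)(n_i-1)-t$, where the $i$-th problem has $m_i$ criteria and $n_i$ variables, and $t$ is the number of auxiliary variables. If $\kappa\ge1$ and $d=\dim\Lambda<\infty$, then a Baire-typical solvable system has at most $d+1$ solutions at each parameter, and for $1\le k\le d+1$ the parameters with at least $k$ solutions form a set of dimension exactly $d+1-k$. If $\kappa\le0$, arbitrarily many solutions occur stably. Levitin-Polyak well-posedness is typical among solvable systems if and only if $\kappa\ge1$ and $\dim\Lambda=0$. No monotonicity is assumed.

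*Mathematics Subject Classification*: 49J40, 49K40, 90C33, 54F45.

*Key words and phrases*: Strong quasi-equilibrium problem, Levitin-Polyak well-posedness, Baire category, Covering dimension.

## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [1] has several vector versions. The strong version requires one point to satisfy all criteria at once. Unlike the scalar problem, it may be unsolvable for continuous convex data on a compact convex set; for sufficient conditions see [2, 3]. Chen and Liou [4] studied parametric systems of strong problems with moving constraints and an auxiliary variable chosen from a set-valued mapping. Following Levitin and Polyak [5], they introduced two notions of well-posedness and related them to existence and to uniqueness of solutions at every parameter. In a compact setting, the generalized notion amounts to existence and the stronger notion to unique existence. It is natural to ask how far apart the two are. Is a typical generalized well-posed system well-posed, and if not, how many solutions does it have?

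The closest results known to us concern problems without a parameter. Zaslavski [6] proved generic uniqueness and well-posedness for a class of scalar bifunctions on a complete metric space, where no convexity has to be preserved. Generic uniqueness was obtained by Yu, Peng and Xiang [7] for monotone equilibrium problems, and by Peng, Yu and Xiu [8] for a class of vector Ky Fan inequalities. Recently, Deepan, Kumam and Chaipunya [9] proved generic continuity of the equilibrium set in the space of multicriteria games that possess an ideal Nash equilibrium. This gives no count of the equilibria. In algebraic geometry, generic consistent members of overdetermined families were studied by Monin [10].

Bounds of the form "number of parameters plus one" are familiar for minimization problems, from the Gibbs phase rule to the theorem of Bernard and Contreras [11] on minimizing measures. They come from comparing values of an objective, which an equilibrium problem does not have. The topological model for our result is instead the classical theorem, going back to Hurewicz and Kuratowski, that a typical continuous surjection of the Cantor set onto a perfect $d$-dimensional compactum is at most $(d+1)$-to-one [12, §45]. Our general position and covering arguments come from the same theory [13].

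The aim of this paper is to answer the question for finite-dimensional systems with continuous convex data, single-valued equilibrium functions and constant cones. The answer depends on an integer $\kappa$, the number of first-order equations minus the number of unknowns. If $\kappa\ge1$ and $\Lambda$ is compact of finite dimension $d$, then the solution sets $S(p)$ of a typical solvable system satisfy

$$\dim\{p\in\Lambda:\#S(p)\ge k\}=d+1-k,\qquad 1\le k\le d+2,$$

where $\dim\emptyset=-1$. For a single parameter, this is generic uniqueness within a convex class, without monotonicity. For $d\ge1$, the well-posed systems are nowhere dense among the solvable ones, although the typical solution is unique at almost every parameter. The rule fails whenever $\kappa\le0$, and in particular for scalar problems. Section 3 shows that $\kappa$ decides whether solvability can be stable, and Section 4 proves the rule and its consequences.

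## 2. PRELIMINARIES

Let $I$ be a nonempty finite set and $\Lambda$ a nonempty compact metric space. A convex body is a compact convex set with nonempty interior, and $\mathbb B$ is the closed Euclidean unit ball. For $i\in I$, fix integers $n_i,m_i\ge1$ and $t_i\ge0$, convex bodies $H_i,W_i\subset\mathbb R^{n_i}$ with $H_i\subset\operatorname{int}W_i$, and a convex body $K_i\subset\mathbb R^{t_i}$. Fix also a closed convex pointed cone $C_i\subset\mathbb R^{m_i}$ and $e_i\in\operatorname{int}C_i$. Put $H=\prod H_i$, $K=\prod K_i$, $n=\sum n_i$ and $t=\sum t_i$.

A *system* $P=(\Gamma_i,T_i,F_i)_{i\in I}$ consists of Hausdorff continuous mappings $\Gamma_i:H\times\Lambda\to2^{H_i}$ and $T_i:H\times\Lambda\to2^{K_i}$ with nonempty compact convex values, and continuous functions $F_i:H\times K\times\Lambda\times W_i\to\mathbb R^{m_i}$. We require that $F_i(x,y,p,x_i)=0$ and that $F_i(x,y,p,\cdot)$ be $C_i$-convex, that is, convex for the order induced by $C_i$. For $p\in\Lambda$, the problem is to find $x\in H$ such that, for some $y\in T(x,p)=\prod T_i(x,p)$ and every $i\in I$,

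$$x_i\in\Gamma_i(x,p),\qquad F_i(x,y,p,z)\in C_i\quad\forall z\in\Gamma_i(x,p).\tag{2.1}$$

We call $y$ a *witness* for $x$. The solution set is $S_P(p)$, and $\Sigma_P=\{(x,p):x\in S_P(p)\}$.

In [4] the parameter enters only through $\Gamma_i$ and $T_i$. Problem (2.1) takes that form if one appends the Dirac measure at $p$ to one of the $T_i$ and integrates each $F_i$ against this measure.

We treat three classes simultaneously.

**(Q)** *Quasi-equilibrium systems:* all systems above.

**(V)** *Quasi-variational inequality systems:* those with every $F_i$ affine in $z$.

**(E)** *Equilibrium systems with fixed constraints:* $\Gamma_i\equiv H_i$ and $C_i=\mathbb R^{m_i}_+$. In this class we take $W_i=H_i$ instead.

Throughout, $\mathcal P$ is any one of these classes, and $\mathcal S\subset\mathcal P$ is the set of *solvable* systems, those with $S_P(p)\neq\emptyset$ for all $p$. The *surplus* of $\mathcal P$ is

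$$\kappa=\begin{cases}\sum_i(m_i-1)(n_i-1)-t&\text{for (Q) and (V)},\\ \sum_i(m_i-1)n_i-t&\text{for (E)}.\end{cases}$$

Freezing $(x,p)$ in a system gives a *datum* $D=(G_i,Y_i,u_i)_{i\in I}$. Here $G_i\subset H_i$ and $Y_i\subset K_i$ are nonempty compact convex sets, and $u_i:K\times W_i\to\mathbb R^{m_i}$ is continuous and $C_i$-convex in $z$, subject to the restrictions of the class. We regard $u_i$ modulo functions of $y$, with the norm

$$[u_i]=\max_{y,z,z'}\|u_i(y,z)-u_i(y,z')\|.$$

Let $\varrho(D,D')$ be the largest of the numbers $[u_i-u_i']$ and the Hausdorff distances between corresponding sets. The data form a complete metric space $\mathcal D$. It is closed under convex combinations, with Minkowski addition of sets, and its balls are convex.

Normalizing $u_i$ to vanish at $z=x_i$ identifies $\mathcal P$ with $C(H\times\Lambda,\mathcal D)$. We give $\mathcal P$ the complete supremum metric, also written $\varrho$. Its topology is that of uniform convergence of $\Gamma_i,T_i,F_i$. Put

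$$\operatorname{Min}D=\Big\{x\in\prod G_i:\ \exists y\in\prod Y_i\ \ \forall i\ \ \forall z\in G_i,\ \ u_i(y,z)-u_i(y,x_i)\in C_i\Big\}.$$

Then $x\in S_P(p)$ if and only if $x\in\operatorname{Min}P(x,p)$.

A property is *typical* if it holds on a residual set. Put $M_k(P)=\{p:\#S_P(p)\ge k\}$. For $\eta>0$, let $M_{k,\eta}(P)$ be the set of $p$ having $k$ solutions at mutual distances at least $\eta$.

**Definition 2.1.** ([4]). A point $x\in H$ is an *$\epsilon$-solution* at $p$ if there is $y\in T(x,p)$ such that, for all $i$, $\operatorname{dist}(x_i,\Gamma_i(x,p))\le\epsilon$ and $F_i(x,y,p,z)+\epsilon e_i\in C_i$ for all $z\in\Gamma_i(x,p)$. An *approximating sequence* at $p$ is a sequence of $\epsilon_j$-solutions at $p_j$, where $\epsilon_j\to0$ and $p_j\to p$.

A solvable system is *generalized Levitin-Polyak (L-P) well-posed* if, for every $p$, every approximating sequence at $p$ has a subsequence converging to a point of $S_P(p)$. It is *L-P well-posed* if, for every $p$, the solution is unique and every approximating sequence converges to it.

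Part (iii) of the next lemma is the compact case of [4, Theorems 4.7 and 4.10].

**Lemma 2.2.** *The set $\{(P,x,p):x\in S_P(p)\}$ is closed. Moreover:*

(i) *$\mathcal S$ is nonempty and closed in $\mathcal P$, and each $M_{k,\eta}(P)$ is compact;*

(ii) *for compact $E\subset H\times\Lambda$ and $B\subset\Lambda$, each of the conditions $\Sigma_P\cap E=\emptyset$ and $M_{k,\eta}(P)\cap B=\emptyset$ is open in $P$;*

(iii) *$P$ is generalized L-P well-posed if and only if $P\in\mathcal S$, and L-P well-posed if and only if every $S_P(p)$ is a singleton.*

*Proof.* Let $(P_j,x^j,p_j,\epsilon_j)\to(P,x,p,0)$, where $x^j$ is an $\epsilon_j$-solution of $P_j$ at $p_j$. A subsequence of the witnesses converges to some $y\in T(x,p)$, and $x_i\in\Gamma_i(x,p)$. Each $z\in\Gamma_i(x,p)$ is a limit of points in the corresponding constraint sets of $P_j(x^j,p_j)$. Since $C_i$ is closed, (2.1) follows. All assertions now follow from compactness of $H\times\Lambda$, together with the fact that $\Gamma_i\equiv H_i$, $F_i\equiv0$ gives a solvable system. ∎

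Call $P$ *smooth* if each $F_i$ has an extension to $z\in\mathbb R^{n_i}$ whose $z$-derivative is continuous in all variables. We then write $J_i(x,y,p)=D_zF_i(x,y,p,x_i)$.

**Lemma 2.3.** *Smooth systems are dense in $\mathcal P$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $H_i$. For $z\in W_i$ and $0<\lambda<1$,

$$\int F_i(x,y,p,(1-\lambda)z+\lambda w)\chi(w)\,dw=\lambda^{-n_i}\int_{W_i}F_i(x,y,p,w)\,\chi\Big(\frac{w-(1-\lambda)z}{\lambda}\Big)dw.$$

The left side is $C_i$-convex in $z$, is affine if $F_i$ is, and tends uniformly to $F_i$ as $\lambda\to0$. The right side supplies the smooth extension. Subtract the value at $z=x_i$. ∎

**Lemma 2.4.** *If $x\in\operatorname{Min}D$, then there are pairs $(D',a)$ arbitrarily close to $(D,x)$ with $a\in\operatorname{Min}D'$ and $a\ne x$.*

*Proof.* We change only one index $i$ and keep the witness $y$. Choose $h\in H_i\setminus\{x_i\}$ and put $a_i=(1-\tau)x_i+\tau h$ with $\tau>0$ small.

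In (Q) and (V), choose $\sigma\in(0,1)$ with $H_i+\sigma(H_i-H_i)\subset W_i$, and write $\tau=\sigma s$. Put $G_i'=(1-\tau)G_i+\tau h$ and

$$\Phi z=x_i+(1-s)(z-a_i)=(1-s)z+s\big[x_i+\sigma(1-s)(x_i-h)\big].$$

Then $\Phi(W_i)\subset W_i$, $\Phi a_i=x_i$, and $\Phi(G_i')=x_i+(1-s)(1-\tau)(G_i-x_i)\subset G_i$. Take $u_i'(y',z)=u_i(y',\Phi z)$ and let $s\to0$.

In (E), replace the $l$-th component of $u_i$ by

$$\max\Big\{u_{il}(y',z),\ \min_{H_i}u_{il}(y',\cdot)+\gamma_l\Big\},\qquad\gamma_l=u_{il}(y,a_i)-u_{il}(y,x_i)\ge0.$$

For $y'=y$, this convex function of $z$ is minimal at $a_i$. It differs from $u_{il}$ by at most $\gamma_l$, which tends to $0$ with $\tau$. ∎

Below, $\dim$ is covering dimension. The *multiplicity* of a family of sets at a point is the number of members containing the point.

**Facts 2.5.** ([13, Chapter 1]). For separable metric spaces, the following hold.

(i) Dimension is monotone under inclusion. A countable union of closed sets of dimension at most $d$ has dimension at most $d$. For $d\ge0$, $\dim X\le d$ if and only if $X$ has a countable base with boundaries of dimension at most $d-1$.

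(ii) If $\dim X\le d$, every finite open cover has an open shrinking of multiplicity at most $d+1$.

(iii) A compact $X$ has $\dim X\le d$ if and only if it has finite closed covers of arbitrarily small mesh and multiplicity at most $d+1$.

**Lemma 2.6.** *Let $B$ be a compact metric space of finite dimension $d$. There is a countable family $\mathcal T(B)$ of nonempty closed subsets of $B$ with the following property. If $s\ge0$ is an integer and $M\subset B$ misses every member of dimension less than $s$, then $\dim M\le\max\{d-s,-1\}$.*

*Proof.* Use induction on $d$, starting from $\mathcal T(\emptyset)=\emptyset$. Take a countable base of $B$ with boundaries $B_j$ of dimension at most $d-1$, and put $\mathcal T(B)=\{B\}\cup\bigcup_j\mathcal T(B_j)$. If $s>d$, then $M$ is empty. Otherwise $\dim(M\cap B_j)\le d-s-1$ for all $j$, so $\dim M\le d-s$. ∎

## 3. EXISTENCE OF SOLUTIONS UNDER PERTURBATIONS

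In this section we work in the whole space $\mathcal P$ and show that $\mathcal S$ has interior points exactly when $\kappa\le0$.

**Lemma 3.1.** *Let $\kappa,k\ge1$, and let $B\subset\Lambda$ be nonempty and closed with $d=\dim B<k\kappa$. For $1\le j\le k$, let $E_j\subset H\times B$ be compact and $\phi_j:E_j\times K\to\mathbb R^{n+t+\kappa}$ continuous. Then the $\phi_j$ can be uniformly approximated by continuous $\psi_j$ such that there is no $p\in B$ over which every $\psi_j$ has a zero. Components independent of $y\in K$ can be kept independent of $y$.*

*Proof.* Extend each component to $H\times B\times K$, preserving independence of $y$. Take a fine finite open cover of $B$ by nonempty sets, of multiplicity at most $d+1$. Choose points $p_s$ in its members and a subordinate partition of unity $\theta=(\theta_s)$. Then $\theta(B)$ lies in a finite union $\Delta$ of simplices of dimension at most $d$.

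Approximate $\phi_j(\cdot,p_s,\cdot)$ by polynomial maps $g_{js}(x,y)$, again preserving independence of $y$. The polynomial map

$$(H\times K)^k\times\Delta\to\mathbb R^{k(n+t+\kappa)},\qquad\big((x^j,y^j)_j,\lambda\big)\mapsto\Big(\sum_s\lambda_sg_{js}(x^j,y^j)\Big)_j$$

has a Lebesgue null image, because $k(n+t)+d<k(n+t+\kappa)$. Choose a small vector $(c_j)_j$ outside this image and put $\psi_j=\sum_s\theta_s(p)g_{js}(x,y)-c_j$. ∎

**Theorem 3.2.** *Let $\kappa\ge1$, and let $B\subset\Lambda$ be closed and of finite dimension. Then a typical $P\in\mathcal P$ satisfies*

$$\dim(M_k(P)\cap B)\le\max\{\dim B-k\kappa,\,-1\}\qquad\forall k\ge1.$$

*In particular, $\mathcal S$ is nowhere dense in $\mathcal P$.*

*Proof.* By Lemma 2.6, it suffices to show that $\{P:M_k(P)\cap B=\emptyset\}$ is residual for every nonempty closed $B$ with $\dim B<k\kappa$. This set is a $G_\delta$ by Lemma 2.2. We prove that it has members arbitrarily near a given smooth system $P$.

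*Step 1: equations for (Q) and (V).* Contract each $\Gamma_i$ slightly toward an interior point of $H_i$. Then $\Gamma_i(x,p)+2\rho\mathbb B\subset H_i$ for all $(x,p)$, where $\rho>0$ is as small as we wish. Let $\mathcal V$ be the open ball of radius $\rho/2$, for the supremum norm, in the Banach space of families

$$v=(s_i,L_i)_{i\in I},\qquad s_i\in C(H\times\Lambda),\quad L_i\in C(H\times K\times\Lambda,\mathbb R^{m_i\times n_i}).$$

Define $P^v$ by keeping $T_i$ and setting

$$\Gamma_i^v=\Gamma_i+(\rho+s_i)\mathbb B,\qquad F_i^v=F_i+L_i(z-x_i).$$

The function $w_i(x,p)=x_i-\operatorname{proj}_{\Gamma_i(x,p)}x_i$ is continuous and does not depend on $v$.

Let $x\in S_{P^v}(p)$, with witness $y$. Then $(J_i+L_i)h\in C_i$ for every feasible direction $h$ of $\Gamma_i^v(x,p)$ at $x_i$. There are two cases for each $i$.

If $\|w_i\|<\rho+s_i$, all directions are feasible, so pointedness gives $J_i+L_i=0$. We retain a fixed selection of $1+m_i(n_i-1)$ of these $m_in_i$ scalar equations, and put $\alpha_i=0$.

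If $\|w_i\|=\rho+s_i$, then $\Gamma_i^v$ contains the ball with center $x_i-w_i$ and radius $\|w_i\|$. Thus every $h$ with $\langle h,w_i\rangle<0$ is feasible. Since $C_i$ is closed and pointed, $J_i+L_i$ vanishes on $w_i^\perp$. Choose a coordinate $\alpha_i$ with $|w_{i\alpha_i}|\ge\rho/(2n_i)$. Writing $\mathbf b_\beta$ for the standard basis vectors, we again have $1+m_i(n_i-1)$ scalar equations:

$$s_i+\rho-\|w_i\|=0,\qquad(J_i+L_i)\Big(\mathbf b_\beta-\frac{w_{i\beta}}{w_{i\alpha_i}}\mathbf b_{\alpha_i}\Big)=0\quad(\beta\ne\alpha_i).\tag{3.1}$$

For each of the finitely many *types* $\alpha=(\alpha_i)$, let $E_\alpha$ be the compact set of $(x,p)$ such that $|w_{i\alpha_i}|\ge\rho/(2n_i)$ whenever $\alpha_i\ne0$. Since

$$\sum_i\big(1+m_i(n_i-1)\big)=n+t+\kappa,$$

the left sides of the equations define a continuous map $\phi_\alpha^v:E_\alpha\times K\to\mathbb R^{n+t+\kappa}$, depending continuously on $v$. These maps have two properties.

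(a) Every solution of $P^v$, together with its parameter and witness, is a zero of some $\phi_\alpha^v$.

(b) Each component of $\phi^v_\alpha$ contains, with coefficient one, a scalar entry of $v$ that occurs in no other component. We call this entry its *pivot*. In (3.1) the pivots are $s_i$ and the entries of the columns $\beta\neq\alpha_i$ of $L_i$. A component with pivot $s_i$ is independent of $y$.

*Step 2: equations for (E).* Translate so that $\rho\mathbb B\subset H_i\subset R\mathbb B$. Add to each component of $F_i$ the convex $C^1$ function

$$b_\lambda(z)=\lambda^{-3/2}\operatorname{dist}(z,(1-\lambda)H_i)^2,$$

and renormalize. On $H_i$ we have $0\le b_\lambda\le R^2\lambda^{1/2}$. Suppose that $g$ is $c$-Lipschitz and $z$ minimizes $g+b_\lambda$ on $H_i$. Comparison with the projection of $z$ onto $(1-\lambda)H_i$ gives $\operatorname{dist}(z,(1-\lambda)H_i)\le c\lambda^{3/2}$. For small $\lambda$ this is less than $\lambda\rho$, so $z\in\operatorname{int}H_i$.

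Now add $L_i(z-x_i)$, with $v=(L_i)$ in a small open ball $\mathcal V$. One constant $c$ serves for all $v,x,y,p$, so for small $\lambda$ all solutions are interior. They satisfy the $\sum m_in_i=n+t+\kappa$ equations $J_i+L_i=0$, where $J_i$ includes the penalty. Thus (a) and (b) hold with a single type and $E_\alpha=H\times\Lambda$.

*Step 3: general position.* Fix types $\alpha^1,\dots,\alpha^k$ and pairwise disjoint sets $U_1,\dots,U_k$ that are closures of members of a countable base of $H$. Put $E_j=E_{\alpha^j}\cap(U_j\times B)$. Call $v$ *good* if there is no $p$ over which every $\phi^v_{\alpha^j}$ has a zero in $E_j\times K$. By compactness, the good $v$ form an open set.

They are also dense. Given $v$, take approximations $\psi_j$ from Lemma 3.1. On $E_j\times K$, add the components of $\psi_j-\phi^v_{\alpha^j}$ to their pivots and leave the other entries unchanged. The $E_j$ are disjoint, and the corrections to $s_i$ are independent of $y$. By Tietze's theorem, these corrections extend to a small admissible change of $v$. By (b), the new maps equal $\psi_j$ on $E_j\times K$.

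There are countably many choices of types and sets, so some $v\in\mathcal V$ is good for all of them. By (a), $M_k(P^v)\cap B=\emptyset$.

Finally, the case of a singleton $B$ and $k=1$ shows that the closed set $\mathcal S$ has empty interior. ∎

**Theorem 3.3.** *Let $\kappa\le0$. For each $N$, there is a nonempty open subset of $\mathcal P$ whose members have at least $N$ solutions at every parameter.*

*Proof.* Translate $K$ and choose $\rho>0$ so that $\rho\mathbb B\subset K$ and $H$ contains disjoint balls $U_j=a^j+\rho\mathbb B$, $1\le j\le N$. Choose a continuous $\varphi:H\to H$ equal to $a^j$ on $U_j$. We construct a model $P^0$ such that a dense set of systems in a small ball about $P^0$ has a solution in every $U_j$ at every $p$. By Lemma 2.2, the whole ball then has this property. Denote its radius by $\epsilon$. All estimates $O(\epsilon)$ below are uniform.

*Classes (Q) and (V).* Choose $\xi_i$ with $\langle\xi_i,e_i\rangle=1$. Let $\mathcal R_i$ be the space of $m_i\times n_i$ matrices whose columns lie in $\xi_i^\perp$ and whose first column is zero. The space $\mathcal R=\prod\mathcal R_i$ has dimension $t+\kappa\le t$. Identify it with a subspace of $\mathbb R^t$, with orthogonal projection $\pi=(\pi_i)$. Define $P^0$ by

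$$\Gamma_i=\{\varphi_i(x)\},\qquad T_i=K_i,\qquad F_i=J_i^0(y)(z-x_i),\qquad J_i^0(y)=e_i\mathbf b_1^{\mathsf T}+\pi_iy.$$

Let $P$ be smooth and within $\epsilon$ of $P^0$. Choose $\sigma>0$ with $H_i+\sigma\mathbb B\subset W_i$. For a unit vector $h$, convexity places $J_ih$ between $-F_i(x,y,p,x_i-\sigma h)/\sigma$ and $F_i(x,y,p,x_i+\sigma h)/\sigma$ in the order of $C_i$. Both vectors are within $\epsilon/\sigma$ of $J_i^0h$. Since the dual cone spans $\mathbb R^{m_i}$, it follows that $J_i=J_i^0+O(\epsilon)$. Put

$$g_i=J_i^{\mathsf T}\xi_i,\qquad c_i=\frac{J_i\mathbf b_1}{\langle g_i,\mathbf b_1\rangle},\qquad R_i=J_i-c_ig_i^{\mathsf T}.$$

Then $R_i\in\mathcal R_i$, and

$$g_i=\mathbf b_1+O(\epsilon),\qquad c_i=e_i+O(\epsilon),\qquad R_i=\pi_iy+O(\epsilon).$$

In particular, $c_i\in C_i$ for small $\epsilon$.

Fix $p$ and $j$. For $(x,q)\in U_j\times(\mathcal R\cap\rho\mathbb B)$, evaluate these quantities at $y=\operatorname{proj}_{T(x,p)}q=q+O(\epsilon)$. The continuous map

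$$(x,q)\mapsto\Big(\big(\operatorname{proj}_{\Gamma_i(x,p)}(x_i-g_i)\big)_i,\ q-(R_i)_i\Big)$$

takes values within $O(\epsilon)$ of $(a^j,0)$. For small $\epsilon$, it has a fixed point by Brouwer's theorem. There $R_i=0$, $x_i\in\Gamma_i(x,p)$, and $\langle g_i,z-x_i\rangle\ge0$ for $z\in\Gamma_i(x,p)$. For such $z$, convexity gives

$$F_i(x,y,p,z)\in J_i(z-x_i)+C_i=\langle g_i,z-x_i\rangle c_i+C_i\subset C_i.$$

Hence $x\in S_P(p)\cap U_j$.

*Class (E).* Identify $\mathcal R=\prod_i(\mathbb R^{n_i})^{m_i-1}$ with a subspace of $\mathbb R^t$. Write its elements as $q=(q_{il})_{i\in I,\,2\le l\le m_i}$, put $q_{i1}=0$, and let $\pi$ be the orthogonal projection onto $\mathcal R$. Define $P^0$ by $T_i=K_i$ and

$$u_{il}(y,z)=\|z-\varphi_i(x)-(\pi y)_{il}\|.$$

Systems with strictly convex components are dense, as one sees by adding a small multiple of $\|z\|^2$. For such a system within $\epsilon$ of $P^0$, the minimizer $\beta_{il}(x,y,p)$ of $F_{il}(x,y,p,\cdot)$ on $H_i$ is unique and continuous. With $x,q,y$ as above, we have $a_i^j+q_{il}\in H_i$, and therefore $\beta_{il}=a_i^j+q_{il}+O(\epsilon)$. Brouwer's theorem applies to

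$$(x,q)\mapsto\big((\beta_{i1})_i,\ (q_{il}-\beta_{il}+\beta_{i1})_{i,\,l\ge2}\big).$$

At a fixed point, $x_i=\beta_{il}$ for all $i$ and $l$, so $x\in S_P(p)\cap U_j$. ∎

## 4. THE PHASE RULE AND LEVITIN-POLYAK WELL-POSEDNESS

When $\kappa\ge1$, the typical systems of Theorem 3.2 lie outside $\mathcal S$. We therefore pass to category in the complete metric space $\mathcal S$ itself. The next lemma restores solvability after a perturbation and controls where new solutions appear.

**Lemma 4.1.** *For $P\in\mathcal S$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $Q\in\mathcal P$ with $\varrho(Q,P)<\epsilon$, let $O_1,\dots,O_N$ be an open cover of $\Lambda$ of mesh less than $\delta$, and let $\eta>0$. Then there are open sets $U_j\subset H$ of diameter less than $\eta$, with pairwise disjoint closures, and $P'\in\mathcal S$ such that $\varrho(P',P)<\epsilon$ and*

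$$\Sigma_{P'}\subset\Sigma_Q\cup\bigcup_j(U_j\times O_j).\tag{4.1}$$

*Proof.* Choose $\delta$ so that $\varrho(P(x,p),P(x',p'))<\epsilon/2$ whenever $\|x-x'\|<\delta$ and $\operatorname{dist}(p,p')<\delta$. We may assume that each $O_j$ is nonempty. Choose closed sets $A_j\subset O_j$ covering $\Lambda$, points $p_j\in O_j$, and solutions $x^j\in S_P(p_j)$.

By Lemma 2.4, there are data $D_j$ and pairwise distinct points $a^j\in\operatorname{Min}D_j$ with $\|a^j-x^j\|<\delta$ and $\varrho(D_j,P(x^j,p_j))<\epsilon/2$. Take open neighborhoods $U_j$ of $a^j$ within the open $\delta$-balls about $x^j$, with disjoint closures and diameters less than $\eta$. Let $\theta_j:H\times\Lambda\to[0,1]$ be continuous, equal to $1$ on $\{a^j\}\times A_j$, and zero outside $U_j\times O_j$. Put

$$P'(x,p)=\Big(1-\sum_j\theta_j(x,p)\Big)Q(x,p)+\sum_j\theta_j(x,p)D_j.$$

Since balls in $\mathcal D$ are convex, $\varrho(P',P)<\epsilon$. For $p\in A_j$ we have $P'(a^j,p)=D_j$, so $a^j\in S_{P'}(p)$. Finally, $P'=Q$ outside $\bigcup_j(U_j\times O_j)$, which gives (4.1). ∎

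We first prove a lower bound that survives the deletion of solutions. A *closed selection over $B$* is a closed set $\Sigma'\subset\Sigma_P$ whose fibers $\Sigma'(p)=\{x:(x,p)\in\Sigma'\}$ are nonempty for all $p\in B$.

**Theorem 4.2.** *Let $\kappa\ge1$, let $B\subset\Lambda$ be closed, and let $d$ be an integer with $0\le d\le\dim B$. For every $P$ in an open dense subset of $\mathcal S$, every closed selection $\Sigma'$ over $B$ satisfies*

$$\dim\{p\in B:\#\Sigma'(p)\ge k\}\ge d+1-k,\qquad1\le k\le d+1.$$

*Proof.* Let $P\in\mathcal S$ and $\epsilon>0$, and take $\delta$ from Lemma 4.1. By compactness and Facts 2.5(i), there is $p_0\in B$ all of whose closed neighborhoods in $B$ have dimension at least $d$. Theorem 3.2 gives $Q$ within $\epsilon$ of $P$ with $S_Q(p_0)=\emptyset$. Then $S_Q$ is empty on a closed neighborhood $B'$ of $p_0$ in $B$. By Facts 2.5(iii), there is $\gamma>0$ such that $B'$ has no finite closed cover of mesh less than $\gamma$ and multiplicity at most $d$.

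Apply Lemma 4.1 with a cover of mesh less than $\min\{\delta,\gamma\}$. By (4.1) and Lemma 2.2(ii), every $P''\in\mathcal S$ sufficiently near the resulting $P'$ satisfies

$$\Sigma_{P''}\cap(H\times B')\subset\bigcup_j(U_j\times O_j).$$

It suffices to prove the assertion for these $P''$.

Let $\Sigma'\subset\Sigma_{P''}$ be a closed selection over $B$, and put $A_j=\{p\in B':\Sigma'(p)\cap\overline U_j\ne\emptyset\}$. These closed sets cover $B'$, and $A_j\subset O_j$ because the $\overline U_j$ are disjoint. Let $Z$ be the closed set of points lying in at least $k$ of the $A_j$. Then $\#\Sigma'(p)\ge k$ on $Z$.

Suppose that $\dim Z\le d-k$. Take a finite closed cover of $Z$ of mesh less than $\gamma$ and multiplicity at most $d-k+1$. By compactness, we may enlarge its members to closed neighborhoods in $B'$ while keeping both bounds. Remove the interiors of these neighborhoods from the $A_j$. The remaining closed sets miss $Z$, so they have multiplicity at most $k-1$. Together, the two families cover $B'$ with mesh less than $\gamma$ and multiplicity at most $d$. This contradiction gives $\dim Z\ge d+1-k$. ∎

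**Theorem 4.3.** (Phase rule). *Let $\kappa\ge1$, and let $B\subset\Lambda$ be nonempty and closed. Then a typical $P\in\mathcal S$ satisfies*

$$\dim\{p\in B:\#S_P(p)\ge k\}=\max\{\dim B+1-k,\,-1\}\qquad\forall k\ge1.\tag{4.2}$$

*In particular, $\sup_{p\in B}\#S_P(p)=\dim B+1$. The value $\dim B=\infty$ is allowed.*

*Proof.* Apply Theorem 4.2 with $\Sigma'=\Sigma_P$ and all admissible $d$. This gives the lower bound in (4.2), and settles the case $\dim B=\infty$.

Let $d=\dim B<\infty$. We claim that $M_{d+2}(P)\cap B=\emptyset$ for a typical $P\in\mathcal S$. By Lemma 2.2, it is enough to show, for fixed $\eta>0$, that the condition $M_{d+2,\eta}(P)\cap B=\emptyset$ is dense in $\mathcal S$.

Let $P\in\mathcal S$ and $\epsilon>0$, and take $\delta$ from Lemma 4.1. By Theorem 3.2, there is $Q$ within $\epsilon$ of $P$ such that the compact sets

$$B_0=B,\qquad B_k=M_{k,\eta}(Q)\cap B\quad(k\ge1)$$

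satisfy $\dim B_k\le d-k$ for $k\le d$, and are empty for $k>d$.

There is a finite open cover $(O_j)$ of $\Lambda$, of mesh less than $\delta$, whose multiplicity on $B_k$ is at most $d-k+1$ for each $k\le d$. Indeed, start with any finite open cover of such mesh and treat $k=0,\dots,d$ in turn. At stage $k$, use Facts 2.5(ii) to shrink $(O_j\cap B_k)$ to a relatively open cover $(V_j)$ of $B_k$ with the required multiplicity. Replace $O_j$ by the open set $(O_j\setminus B_k)\cup V_j$. The new sets still cover $\Lambda$, and shrinking preserves the earlier bounds.

Let $P'$ be given by Lemma 4.1. Fix $p\in B$, and consider a set of solutions of $P'$ at $p$ with mutual distances at least $\eta$. Suppose that exactly $k$ of them solve $Q$. Then $p\in B_k$, so $k\le d$. By (4.1), each of the others lies in some $U_j$ with $p\in O_j$, and each $U_j$ contains at most one of them. Their total number is therefore at most

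$$k+(d-k+1)=d+1.$$

This proves the claim.

Apply the claim to each member of the countable family $\mathcal T(B)$. For a typical $P\in\mathcal S$ and every $k$, the set $M_k(P)$ then misses all members of dimension less than $k-1$. Lemma 2.6 gives the upper bound in (4.2). ∎

By Theorem 3.3, the hypothesis $\kappa\ge1$ is also necessary in Theorem 4.3 whenever $\dim B<\infty$. We can now compare the two notions of well-posedness.

**Theorem 4.4.** *In the space $\mathcal S$ of generalized L-P well-posed systems of class (Q), (V) or (E), the L-P well-posed systems are*

(i) *residual, if $\kappa\ge1$ and $\dim\Lambda=0$;*

(ii) *nowhere dense, if $\kappa\ge1$ and $\dim\Lambda\ge1$;*

(iii) *not dense, if $\kappa\le0$.*

*In case* (ii), *even the systems admitting a continuous selection $p\mapsto x(p)\in S_P(p)$ on $\Lambda$ are nowhere dense.*

*Proof.* In view of Lemma 2.2(iii), assertion (i) follows from Theorem 4.3, and (iii) from Theorem 3.3 with $N=2$. The graph of a continuous selection is a closed selection with singleton fibers, as is $\Sigma_P$ for an L-P well-posed system. Theorem 4.2, with $B=\Lambda$, $d=1$ and $k=2$, excludes such selections on an open dense set. ∎

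**Corollary 4.5.** *Let $\kappa\ge1$, and fix a Borel probability measure $\mu$ on $\Lambda$. A typical $P\in\mathcal S$ has both of the following properties.*

(i) *For all $p$ in a dense $G_\delta$ set of full $\mu$-measure, the solution is unique and every approximating sequence at $p$ converges to it.*

(ii) *$S_P$ has no continuous selection on any open subset of $\Lambda$ of positive dimension.*

*Proof.* Choose a countable base of $\Lambda$ consisting of balls with $\mu$-null boundaries. The complement of the union of these boundaries is zero-dimensional and has full measure. It contains countably many compact sets whose union has full measure. Apply Theorem 4.3 to these sets and to the points of a countable dense set. Since $M_2(P)$ is an $F_\sigma$, this gives uniqueness as in (i). Convergence follows from Lemma 2.2(iii).

By Facts 2.5(i), an open set of positive dimension contains a positive-dimensional closure of a basic set. Apply Theorem 4.2, with $d=1$ and $k=2$, to these countably many closures. This gives (ii). ∎

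**Example 4.6.** Consider a single problem of class (Q) or (V), with two variables, two criteria and $\Lambda=[0,1]^2$. If $K$ is a point, then $\kappa=1$. A typical solvable problem has one solution at almost every parameter and never more than three. The parameters with at least two solutions form a one-dimensional set, and those with three form a zero-dimensional set. Both sets are dense, by Theorem 4.3 applied to rational squares.

If $K$ is a segment, then $\kappa=0$. This single auxiliary variable produces, for every $N$, an open set of problems with at least $N$ solutions at every parameter.

**Remark 4.7.** Typicality refers to uniform perturbations within (Q), (V) or (E), and these perturbations may depend on $p$. We make no claim for smaller classes, such as monotone problems or systems arising from games. Set-valued $F_i$, variable cones and infinite-dimensional $H_i$, which [4] also allows, are not treated here.
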